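# Course Recommendation with Prerequisites and a Growing Catalog: The Minimax Regret of Contextual Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A course platform must learn what suits each student while respecting prerequisites and adding new courses. We determine the minimax regret of this problem, up to logarithmic factors, for every prerequisite graph, horizon and feedback delay. If rewards are $\alpha$-Hölder in a $d$-dimensional student context, the regret over $T$ visits is $\kappa^{\alpha/(2\alpha+d)}T^{(\alpha+d)/(2\alpha+d)}$ plus an explicit cold-start term. The effective number of courses $\kappa$ is a combinatorial invariant of the graph that also depends on $d/\alpha$. It replaces the number of courses $N$ in the usual bounds, and it can be polylogarithmic even when the graph has width $\sqrt N$. The optimal algorithm needs neither a similarity measure on courses nor knowledge of future courses. It evaluates different parts of one curriculum at different context resolutions. Learning separately within the types of one uniform partition can be worse by a polynomial factor in $N$.**

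***Index Terms*—course recommendation, prerequisites, contextual bandits, combinatorial semi-bandits, minimax regret**

## I. Introduction

Hou, Zhou, Xu and Wu [1] identify three difficulties in recommending online courses: students differ, courses must be taken in order, and the catalog keeps expanding. Their CHT algorithm divides students into types and groups dependent courses into clusters. Its regret, however, is measured against the best single course, so prerequisites play no role in the bound. Growth of the catalog during learning is left as future work.

We ask what the three difficulties cost together when each student is compared with the best curriculum available to that student. Prerequisites make advanced courses expensive to try. They also make courses travel together, so that the platform may need only their total reward. The balance between these effects depends on the whole prerequisite graph.

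We determine this balance for every graph. Let $N$ be the number of courses and $W$ the feedback delay, measured in students. Let $\delta=d/\alpha$ be the context dimension divided by the smoothness. Up to logarithmic factors, the minimax regret over $T$ visits is

$$\Phi(T)=T\min\Big\{1,\ \Big(\frac{\kappa_\delta}{T}\Big)^{\frac1{2+\delta}}+\Big(\frac{WN}{T}\Big)^{\frac1{\max\{1,\delta\}}}\Big\},\tag{1}$$

where $\kappa_\delta$ is given in Definition 2. The term containing $\kappa_\delta$ dominates for large $T$. Formula (1) has three consequences.

- A catalog of $w$ separate course sequences has $w\le\kappa_\delta\le2w$, however long the sequences are.
- When sequences share prerequisites, the graph and the student population interact. For a grid of $q$ skills, $\kappa_\delta$ is $\max\{1,N^{1-(1+\delta)/q}\}$ up to logarithms.
- Solving the problem optimally inside each student type is not enough. That approach pays for $\kappa_0$, which can be polynomially larger than $\kappa_\delta$.

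## II. Related Work

Xu, Xing and van der Schaar [2] compute course-sequence policies offline and learn which one suits each context. Chan, Fuh and Hu [3] obtain asymptotic regret bounds when the learner itself must pass through groups of arms in order. Han et al. [4] study the computational complexity of sequencing on a prerequisite graph. These works do not determine how minimax regret depends on the graph.

Our problem is a contextual combinatorial semi-bandit with changing action sets. Without contexts or delay, one confidence interval per course gives regret $\tilde O(\sqrt{NT})$ [5]; see [6] for changing action sets. Independent noise improves gap-dependent bounds [7], [8]. The closest structure-dependent result is that of Wagenmaker, Katz-Samuels and Jamieson [9]. They bound regret by a Gaussian width, for one fixed action set and no contexts.

Smooth contexts are treated in [10]–[12], and contextual semi-bandits in [13], [14]. For $N$ courses with unrelated rewards, partitioning the contexts and estimating each course gives $\tilde O(N^{1/(2+\delta)}T^{(1+\delta)/(2+\delta)})$. We replace $N$ by $\kappa_\delta$ and prove a matching lower bound for each graph. To our knowledge this is new even without contexts.

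Several of our tools are borrowed. Chains and antichains are classical measures of a partial order [15], [16], and they govern rates in isotonic regression [17]. Working at many context resolutions follows [11], [12]. Our union bound over short descriptions is the idea of sample compression [18]. The lower bound uses a random monotone set in the spirit of Talagrand [19], together with Finner's inequality [20].

## III. Problem Formulation

### A. System Model

The set $\mathcal C$ of $N$ courses is partially ordered, and $c\prec c'$ means that $c$ is a direct or indirect prerequisite of $c'$. We write $\downarrow\! A$ for the set of courses below or equal to a member of $A$, and define $\uparrow\! A$ similarly. A *curriculum* is a set $I$ with $\downarrow\! I=I$. The singleton, simple and complex clusters of [1] are all special cases of this model.

Students $s=1,2,\dots$ arrive in sequence. When student $s$ arrives, the platform sees:

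- the open catalog $\mathcal C_s$ and its order, where $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ are curricula;
- a context $x_s$ and a number of visits $m_s\ge1$, where $\sum_sm_s\le T$;
- a nonempty *menu* $\mathcal F_s$ of curricula contained in $\mathcal C_s$, each with at most $m_s$ courses.

This sequence is arbitrary, fixed in advance and unknown to the platform. Menus can express degree rules or personal goals.

The platform selects $I_s\in\mathcal F_s$, and the student takes its courses in a valid order. Each $c\in I_s$ yields a reward in $[-1,1]$ with mean $u_{x_s,c}$. An unused visit yields $0$, so a negative mean marks a course that is not worth the student's time. As in [1], rewards are independent given the contexts and courses.

The rewards of student $s$ are revealed just before student $s+W$ arrives. Thus $W\ge1$ students can be in progress at once.

### B. Context Model

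Contexts lie in $[0,1]^d$, and $d=0$ means that there is no context.

**Assumption 1.** *For a known $\alpha\in(0,1]$, every course satisfies $|u_{x,c}-u_{x',c}|\le\|x-x'\|_\infty^\alpha$ for all $x,x'$.*

We assume no relation between the rewards of different courses. Throughout,

$$\delta=d/\alpha,\qquad a=\frac1{2+\delta},\qquad\bar\delta=\max\{1,\delta\},\qquad\Lambda=1+\log_2(NT).$$

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$ and $\alpha$.

### C. Staging Model for Prerequisites

**Definition 1 (Staging).** *A staging is a sequence $R_1,\dots,R_r$ of disjoint nonempty sets of courses such that no course is a prerequisite of a course in an earlier set. With $R=\bigcup_jR_j$, put*

$$M=|R|,\qquad V=|\downarrow\! R|,\qquad E=\sum_{j=1}^r\big|\{(c,c')\in R_j\times R_j:c\preceq c'\}\big|.$$

**Definition 2 (Effective number of courses).**

$$\kappa_\delta=\max_{\text{stagings}}\ \frac{M^2}{E}\Big(\frac{M}{rV}\Big)^{1+\delta}.\tag{2}$$

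One can think of the stages as successive releases. The first factor counts their courses, discounted by the average number of comparable courses in the same release. The second measures how much of a curriculum of length $V$ one release puts in question. Note that $E\ge M$ and $V\ge M$.

### D. The Regret of Learning

Write $v(S)=\sum_{c\in S}v_c$ for a vector $v$, and let $u_s=(u_{x_s,c})_c$. The regret is

$$\mathcal R(T)=\mathbb E\sum_s\Big[\max_{I\in\mathcal F_s}u_s(I)-u_s(I_s)\Big].$$

## IV. Multi-Slice Hull Algorithm

The Multi-Slice Hull algorithm (MSH) keeps all dyadic slicings of the context space. At level $l=0,\dots,L$, where $L=\lceil\alpha^{-1}\log_2T\rceil$, the cells are cubes of side $2^{-l}$. A mean reward varies by at most $\eta_l=2^{-l\alpha}$ within a cell, and there are $\eta_l^{-\delta}$ cells.

For the current student, let $k_l(c)$ be the number of revealed rewards of course $c$ in that student's level-$l$ cell. If $k_l(c)\ge2^i$, let $\theta_{l,i}(c)$ be the average of the first $2^i$ of them. Since students take curricula and cells are nested,

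$$c\preceq c'\ \Rightarrow\ k_l(c)\ge k_l(c'),\qquad\quad l'\ge l\ \Rightarrow\ k_{l'}(c)\le k_l(c).\tag{3}$$

**Test sets.** The *hull* of $A$ is $\langle A\rangle=(\downarrow\! A)\cap(\uparrow\! A)$. A *test set of length $t$* has the form

$$S=\langle A_0\rangle\setminus\big(\langle A_1\rangle\cup\dots\cup\langle A_p\rangle\big),\qquad p\ge0,\quad\sum_j|A_j|=t.$$

There are at most $(2N)^t$ such sets, since one can list the $t$ courses and mark where each $A_j$ begins. Hulls of open courses depend only on the open catalog.

**Confidence region.** Let $H$ be the number of pairs (cell, $i$) over all levels with $1\le2^i\le T$. Put $\beta=\sqrt{2\ln(8NTH)}\lesssim\sqrt\Lambda$. The region $\mathcal U_s$ consists of all $v\in[-1,1]^{\mathcal C_s}$ satisfying

$$|v(S)-\theta_{l,i}(S)|\le\eta_l|S|+\beta\sqrt{t|S|/2^i}\tag{4}$$

for all $l,i,t$ and all test sets $S$ of length $t$, built from open courses, on which $k_l\ge2^i$.

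```
Require: N, T, d, α
for each student s do
    Observe the open catalog, the context and the menu F_s
    Form the region U_s from the tests (4)
    Choose (I_s, v_s) in F_s × U_s maximizing v_s(I_s)
        (if U_s is empty, choose any I_s in F_s)
    When the rewards arrive, record them at every level
end for
```
Fig. 1: The MSH algorithm.

**Theorem 1.** *For every prerequisite order, every $T$ and $W$, and every instance satisfying Assumption 1, MSH has $\mathcal R(T)\lesssim\Lambda^{7/2}\,\Phi(T)$.*

*Proof.* See Appendix A. □

**Theorem 2.** *For every prerequisite order, every $T$ and $W$, and every policy, some instance satisfying Assumption 1 has $\mathcal R(T)\gtrsim\Phi(T)/\log(2N)$. This holds even if each menu consists of all curricula in the open catalog and the policy knows the order and the arrival sequence in advance.*

*Proof.* See Appendix B. □

The two theorems establish (1). They also show that growth of the catalog alone is as hard as arbitrary menus, and that foreknowledge of future courses saves at most logarithmic factors.

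The lower bound for the cold-start term uses the fact that a curriculum is fixed at enrollment. The one for the leading term does not. For large $T$, it holds even if the platform may revise a curriculum after every reward.

MSH uses exponentially many tests. The following variant is efficient and, by Proposition 1(b), optimal up to logarithms for singleton and simple clusters.

**Corollary 1.** *Suppose that $\mathcal C$ is partitioned into $w$ chains and each course's chain is known when it opens. Then the bound of Theorem 1, with $w$ in place of $\kappa_\delta$, is attained with polynomial computation and one linear optimization over the menu per student.*

*Proof.* Keep a separate region for each chain $g$, imposing (4) only on intervals of $g$, with $t=2$. There are at most $N^2$ intervals, so the proof of Lemma 1 applies. Within a chain, a test set of length $t$ is a disjoint union of at most $t$ intervals. By Cauchy–Schwarz, all tests for that chain therefore hold with $\sqrt2\beta$ in place of $\beta$.

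The optimistic value $U_g$ of each prefix of $g$ is a linear program. Select the curriculum maximizing $\sum_gU_g(I\cap g)$. Each $I\cap g$ is a prefix, so this objective telescopes into a sum of weights over the courses of $I$. Apply (8) to each chain, which has $\kappa_\delta\le2$ by Proposition 1(a), and sum over chains with Hölder's inequality. □

When the menu contains all open curricula, the linear optimization is a minimum cut [21].

## V. Examples and Comparison

### A. Catalogs

**Proposition 1.**

*(a) If the largest antichain has $w$ courses, then $1\le\kappa_\delta\le\kappa_0\le2w$.*

*(b) If $\mathcal C$ consists of $w$ mutually incomparable chains, then $w\le\kappa_\delta\le2w$.*

*(c) Let $g_\ell(J)$ be the largest size of a union of $\ell$ antichains in $J$, the Greene–Kleitman number [16]. Let $K$ be the maximum of $g_\ell(J)^2/(\ell|J|)$ over $\ell\ge1$ and nonempty curricula $J$. Then $K\le\kappa_0\le8K$.*

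*(d) If $\mathcal C=\{1,\dots,n\}^q$ with the coordinatewise order, then $\kappa_\delta=\tilde\Theta(\max\{1,n^{q-1-\delta}\})$ for fixed $q$ and $\delta$.*

*Proof.* (a), (b) The minimal courses form a one-stage staging whose value in (2) is their number. This gives both lower bounds. Since $M\le rV$, we have $\kappa_\delta\le\kappa_0$. By Dilworth's theorem [15], each stage splits into at most $w$ chains. Cauchy–Schwarz gives $E\ge M^2/(2rw)$, and hence $\kappa_0\le2w$.

(c) The height levels of a union of $\ell$ antichains form a staging with $E=M$ and $r\le\ell$. Thus $K\le\kappa_0$.

Conversely, take any staging and delete each course that has more than $2E/M$ courses below or equal to it in its stage. At least $M/2$ courses remain. They contain no chain longer than $\ell=r\lfloor2E/M\rfloor$, so they form a union of $\ell$ antichains. Hence $K\ge M^3/(8ErV)$.

(d) Staging by coordinate sum gives $M=E=V=n^q$ and $r\le qn$. Together with (a), this proves the lower bound.

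For the upper bound, fix a staging and put $f=M/(rV)\le1$. Cover the grid by at most $\lambda=(1+\log_2n)^q$ boxes $\prod_i[2^{j_i},2^{j_i+1})$. One box contains $M'\ge M/\lambda$ courses of $R$. Its volume $V'$ is at most $V$, because $|\downarrow\! c|=\prod_ic_i$. Let $g$ be the power of two in $[2q\lambda/f,4q\lambda/f)$. We claim that $M'^2/E\le2g^q$.

If no side of the box exceeds $g$, then $M'^2/E\le M'\le g^q$. Otherwise, cut each side longer than $g$ into $g$ equal parts and every other side into points. The resulting blocks have volume $v\ge V'/g^q$.

Group the blocks into lines by advancing one block in all long directions simultaneously. There are at most $qV'/(vg)$ lines, and courses in different blocks of a line are comparable. If a line and a stage share $y$ courses, they contribute at least $y(y-v)/2$ to $E$. Summing over lines and stages gives

$$2E+vM'\ge\sum y^2\ge\frac{M'^2vg}{qrV'}\ge2vM'.$$

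So $2E\ge vM'\ge M'^2/g^q$, proving the claim. Also $M^2/E\le n^q$. The value of the staging is therefore $\tilde O(\min\{n,1/f\}^qf^{1+\delta})$, which is $\tilde O(\max\{1,n^{q-1-\delta}\})$. □

### B. Regret Comparison

Call a policy *single-slice* if it cuts the context space into $z^d$ equal cubes and runs a separate learner in each. That learner sees only its own students and ignores their positions in the cube. The slicing number $z$ may depend on $T$, $\alpha$ and the order. CHT [1] handles contexts in this way.

**Corollary 2.** *Let $d\ge1$, $W=1$ and $T\ge N$. Every single-slice policy has worst-case regret $\gtrsim\kappa_0^aT^{1-a}/\log(2N)$.*

*Proof.* Put $Z=z^d$. Open one minimal course. Take two contexts in one cube at distance $1/(2z)$, with means $\pm(2z)^{-\alpha}/2$, and draw each student's context from them by a fair coin. The regret is $\gtrsim TZ^{-1/\delta}$. This suffices if $Z\le(T/\kappa_0)^{a\delta}$.

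Otherwise put $Z'=\min\{Z,T\}$. The proof of Theorem 2, with no context and horizon $\lfloor T/Z'\rfloor$, gives a fixed arrival sequence and a prior on the means. Copy each of its students into $Z'$ cubes, keeping the means constant in $x$. Each learner incurs the lower bound separately. The total is $\gtrsim T\min\{1,\sqrt{\kappa_0Z'/T}\}/\log(2N)$, which suffices because $1-a\delta=2a$. □

Table I lists the quantity $X$ in the leading term $X^aT^{1-a}$, up to logarithms.

**TABLE I: Theoretical Comparison**

| Catalog | Per-course upper bound | Single-slice lower bound | Minimax value |
|---|---|---|---|
| $N$ singleton clusters | $N$ | $N$ | $N$ |
| $w$ simple clusters (chains) | $N$ | $w$ | $w$ |
| Grid of $q$ skills | $N$ | $N^{1-1/q}$ | $\max\{1,N^{1-(1+\delta)/q}\}$ |

For example, take two skills, one Lipschitz context coordinate, $W=1$ and $T\ge N$. The minimax regret is $\tilde\Theta(T^{2/3}+N)$. The per-course bound is $\tilde O(N^{1/3}T^{2/3})$, and every single-slice policy suffers $\tilde\Omega(N^{1/6}T^{2/3})$.

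## VI. Conclusion

We determined, up to logarithmic factors, the minimax regret of personalized recommendation from a growing catalog for every prerequisite graph. The graph enters the leading term through one invariant, $\kappa_\delta$. Apart from logarithms, the catalog size and the feedback delay affect only the cold start.

The model assumes additive rewards, independent noise and announced lengths of stay, and the minimax value is a worst case over those lengths. We do not know whether the bound with $\kappa_\delta$ can be attained for all graphs in polynomial time given a planning oracle.

## Appendix A: Proof of Theorem 1

We split each curriculum into test sets, working from fine levels to coarse ones. The well-sampled courses that a level cannot handle have few comparable pairs. We then turn these leftovers, over the whole run, into stagings.

**Lemma 1.** *With probability at least $1-1/T$, the true means $u_s$ satisfy all tests (4) for every student.*

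*Proof.* Fix a cell, an index $i$ and a test set $S$ of length $t$. Let $\xi$ be the sum, over $c\in S$, of the centered values of the first $2^i$ rewards of $c$ in the cell, or of as many as ever occur.

Whether a reward enters this sum is decided before it is drawn. There are at most $2^i|S|$ terms, each conditionally centered with range of length at most $2$. The Azuma–Hoeffding argument gives

$$\Pr\big(|\xi|>\beta\sqrt{t2^i|S|}\big)\le2(8NTH)^{-t}.$$

The union bound is at most $\sum_{t\ge1}2H(2N)^t(8NTH)^{-t}\le1/T$. When the test is in use, $\theta_{l,i}(S)-u_s(S)$ equals $\xi/2^i$ plus a bias of absolute value at most $\eta_l|S|$. □

**Lemma 2.** *For every $B\subseteq\mathcal C$ and $\sigma>0$, there are sets $A,B^+,B^-\subseteq B$ such that $|A|\le2|B|/\sigma$, $B\setminus\langle A\rangle\subseteq B^+\cup B^-$, and*

$$|B^+\cap\downarrow\! c|<\sigma\ \ \text{for } c\in B^+,\qquad|B^-\cap\uparrow\! c|<\sigma\ \ \text{for } c\in B^-.$$

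*Proof.* Start with $B^+=B$. While some $c\in B^+$ has $|B^+\cap\downarrow\! c|\ge\sigma$, add $c$ to $A$ and delete $\downarrow\! c$ from $B^+$. This takes at most $|B|/\sigma$ steps. Construct $B^-$ symmetrically. A course deleted in both procedures lies in $\langle A\rangle$. □

**Decomposing a curriculum.** Fix a student with curriculum $I$. From now on, use only indices $i$ with $2^i\ge W$, and put

$$Q_{l,i}=\{c:2^i\le k_l(c)<2^{i+1}\}.$$

A course that lies in no $Q_{l,i}$ is *cold* at level $l$.

Start with $Y_L=I$. For $l=L,\dots,0$ and each $i$, apply Lemma 2 to $B_{l,i}=Y_l\cap Q_{l,i}$ with $\sigma_{l,i}=1/(2^i\eta_l^2)$. This yields $A_{l,i}$ and $B^\pm_{l,i}$. Set

$$S_{l,i}=B_{l,i}\cap\langle A_{l,i}\rangle,\qquad Y_{l-1}=Y_l\setminus\bigcup_iS_{l,i}.$$

The sets $S_{l,i}$ and $Y_{-1}$ partition $I$. Every course of $Y_{l-1}$ is cold at level $l$ or belongs to some $B^\pm_{l,i}$.

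**Lemma 3.** *If $u,v\in\mathcal U_s$, then*

$$(v-u)(I)\lesssim\beta\Big(\eta_L|I|+\sum_{l=0}^L\eta_l|Y_{l-1}|\Big).$$

*Proof.* By (3), any course between two members of $I\cap Q_{l,i}$ lies in that set. So $\langle A_{l,i}\rangle\subseteq I\cap Q_{l,i}$. It follows that $S_{l,i}=Y_l\cap\langle A_{l,i}\rangle$, and that $Y_l$ is $I$ with all hulls from finer levels removed.

Again by (3), $Q_{l',i'}$ is disjoint from $Q_{l,i}$ when $l'>l$ and $i'>i$. Therefore

$$S_{l,i}=\langle A_{l,i}\rangle\setminus\bigcup_{l'>l,\ i'\le i}\langle A_{l',i'}\rangle.$$

This is a test set of length

$$t_{l,i}\le2\sum_{l'\ge l,\ i'\le i}2^{i'}\eta_{l'}^2|B_{l',i'}|.$$

Apply (4) to both $u$ and $v$, and use the arithmetic–geometric mean inequality:

$$(v-u)(S_{l,i})\le(2+\beta)\eta_l|S_{l,i}|+\frac{\beta\,t_{l,i}}{2^i\eta_l}.$$

Exchanging the order of summation gives

$$\sum_{l,i}\frac{t_{l,i}}{2^i\eta_l}\le2\sum_{l',i'}\eta_{l'}|B_{l',i'}|\sum_{i\ge i'}2^{i'-i}\sum_{l\le l'}\frac{\eta_{l'}}{\eta_l}\le\frac4{1-2^{-\alpha}}\sum_{l=0}^L\eta_l|Y_l|.$$

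Finally, $(v-u)(Y_{-1})\le2|Y_{-1}|$, $\eta_0=1$ and $\eta_l\le2\eta_{l+1}$. □

**Counting repeated visits.** The $j$-th student in a cell to take course $c$ sees $j-W\le k_l(c)\le j-1$. So, in each cell, fewer than $2^{i+1}$ students take $c$ while it lies in $Q_{l,i}$, and at most $3W$ take it while it is cold.

**Lemma 4.** *Fix a run, a level-$l$ cell $P$, an index $i$ and a sign. For each student $s$ in $P$, let $D_s$ be that student's set $B^\pm_{l,i}$ of this sign. With $T_P=\sum_{s\in P}|I_s|$,*

$$\sum_{s\in P}|D_s|\le e\Lambda\,(2\kappa_\delta/\eta_l^2)^a\,T_P^{1-a}.$$

*Proof.* All students in this proof belong to $P$. Write $Q(s)$ for the set $Q_{l,i}$ of student $s$, and put $\sigma=\sigma_{l,i}$.

With the run fixed, mark each student independently with probability $p=2^{-i-1}$. For $c\in D_s$, *keep* the pair $(s,c)$ if $s$ is the first marked student with $c\in I_s\cap Q(s)$. Each course is kept at most once. By the preceding count, each pair is kept with probability at least $p(1-p)^{1/p-1}\ge p/e$.

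Suppose that $(s,c)$ and $(s',c')$ are kept and $c\prec c'$. We claim that $s\le s'$. If $s'<s$, then student $s'$ takes $c$. The count of $c$ seen by $s'$ is at least that of $c'$, and at most the count of $c$ seen by $s$. It therefore lies in $[2^i,2^{i+1})$. Thus $c\in I_{s'}\cap Q(s')$, which contradicts keeping $(s,c)$.

For a kept pair $(s,c)$, let $\varphi(c)\ge1$ be the number of marked students, from $s$ onward, who take $c$. Everyone who takes $c'$ also takes $c$. The claim therefore gives

$$c\prec c'\ \Rightarrow\ \varphi(c)\ge\varphi(c'),\quad\text{with equality only if } s=s'.\tag{5}$$

Fix $j$ and consider the kept courses with $2^j\le\varphi<2^{j+1}$, if there are any. Group them by decreasing value of $\varphi$. By (5), this is a staging with $r\le2^j$.

Comparable courses in one stage come from the same $D_s$, so $E\le\sigma M$ by Lemma 2. Every course in $\downarrow\! R$ is taken by at least $2^j$ marked students, so $rV\le T'$, where $T'=\sum_{s\text{ marked}}|I_s|$. Definition 2 now gives

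$$\kappa_\delta\ge\frac M\sigma\Big(\frac M{T'}\Big)^{1+\delta},\qquad\text{that is,}\qquad M\le(\kappa_\delta\sigma)^a\,T'^{\,1-a}.$$

There are at most $\Lambda$ values of $j$. Taking expectations over the marks and using Jensen's inequality,

$$\frac pe\sum_s|D_s|\le\Lambda(\kappa_\delta\sigma)^a(pT_P)^{1-a}.$$

Since $\sigma/p=2/\eta_l^2$, the lemma follows. □

**Completing the proof.** Let $T_0=\sum_s|I_s|\le T$. Hölder's inequality over the $\eta_l^{-\delta}$ cells gives $\sum_PT_P^{1-a}\le\eta_l^{-\delta a}T_0^{1-a}$. Since $(2+\delta)a=1$, Lemma 4 yields, for each $l$, $i$ and sign,

$$\eta_l\sum_s|B_{l,i}^\pm|\le e\Lambda(2\kappa_\delta)^aT_0^{1-a}.\tag{6}$$

There are at most $\min\{T_0,3WN\eta_l^{-\delta}\}$ cold visits at level $l$. For $0<\eta\le1$ and $X>0$, we have

$$\eta\min\{T_0,X\eta^{-\delta}\}\le\eta\,T_0^{1-1/\bar\delta}(X\eta^{-\bar\delta})^{1/\bar\delta}=T_0^{1-1/\bar\delta}X^{1/\bar\delta}.\tag{7}$$

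Sum Lemma 3 over students, using (6), (7) and $\eta_L\le1/T$. On the event of Lemma 1, any curricula $I_s$ and any $v_s\in\mathcal U_s$ satisfy

$$\sum_s(v_s-u_s)(I_s)\lesssim\beta\Lambda^3\Big(\kappa_\delta^aT_0^{1-a}+(WN)^{1/\bar\delta}T_0^{1-1/\bar\delta}\Big).\tag{8}$$

On that event, MSH ensures $\max_{I\in\mathcal F_s}u_s(I)\le v_s(I_s)$, so (8) bounds its regret. The regret never exceeds $2T$, and the complementary event contributes at most $2$ in expectation. This proves Theorem 1. □

## Appendix B: Proof of Theorem 2

For $0<\varepsilon\le1/2$, a grid supplies $\lceil(2\varepsilon)^{-\delta}\rceil$ contexts at mutual distance at least $(2\varepsilon)^{1/\alpha}$. Any means in $[-\varepsilon,\varepsilon]$ at these contexts extend to functions satisfying Assumption 1, by the standard Hölder extension followed by truncation.

We choose such means at random and use rewards in $\{-1,1\}$. It suffices to bound the average regret from below.

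**Step 1: The cold start.** Open a curriculum of $h=\min\{N,T\}$ courses and give each student $h$ visits. A *group* consists of $\min\{W,\lfloor T/h\rfloor\}$ consecutive students with one context. An independent fair coin sets all means at that context to $\varepsilon$ or all to $-\varepsilon$. No reward from a group is revealed before all its curricula are chosen, so each student has expected regret $h\varepsilon/2$.

If $T\le WN$ or $\delta\le1$, use one group with $\varepsilon=1/2$. Otherwise use $Z=\lfloor T/(WN)\rfloor$ groups at distinct grid contexts, with $2\varepsilon=Z^{-1/\delta}$. In both cases,

$$\mathcal R(T)\gtrsim T\min\{1,(WN/T)^{1/\bar\delta}\}.\tag{9}$$

It remains to prove a lower bound of order $\kappa_\delta^aT^{1-a}/\log(2N)$ when $T>WN$.

**Step 2: Selecting trial courses.** Take a staging attaining (2), and put $\sigma=E/M\ge1$. We will place uncertain rewards on some of its courses. An old course with negative reward could make new courses unattractive, so we pair it with a later course that compensates for it.

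Suppose that $r\ge16$. Divide the stages into $\lceil r/16\rceil\le r/8$ windows of at most 16 consecutive stages. In each window, take a maximal matching of comparable pairs whose members lie in different stages.

Let $M'$ courses remain unmatched. If $M'>0$, grouping them by window gives a staging with at most $r/8$ stages. By maximality of the matchings, it has at most $E$ comparable pairs within stages. Optimality of the original staging gives

$$(M'/M)^{3+\delta}\,8^{1+\delta}\le1,$$

so $M'\le M/2$. Hence there are at least $M/4$ matched pairs.

In window $j$, choose the stage containing the most lower endpoints, and let $A_j$ be those endpoints. Then $\sum_j|A_j|\ge M/64$. Each $c\in A_j$ has its own *sequel* $c^+\succ c$ in a later stage of that window. If $r<16$, instead use a single set $A_1$, the largest stage, with no sequels.

Delete from the $A_j$ every course with more than $\rho=128\sigma$ courses below or equal to it in its original stage. At most $M/128$ courses are deleted. Classify the remaining $c\in A_j$ by the dyadic size of $|A_j\cap\uparrow\! c|$. For some integer $b\ge0$, the *trial sets*

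$$G_j=\{c\in A_j:2^b\le|A_j\cap\uparrow\! c|<2^{b+1}\}$$

satisfy

$$\sum_j|G_j|\ge\frac M{128(1+\log_2N)}.\tag{10}$$

**Step 3: The instance.** There is one phase for each $j$. Let $O_j$ be the downward closure of all $A_{j'}$ with $j'<j$, together with their sequels. The open catalog in phase $j$ is $O_j\cup\downarrow\! A_j$.

These catalogs are nested and have at most $V$ courses. By the staging property, $A_j$ is disjoint from $O_j$. Also, the sequels of $A_j$ and all staged courses in later windows are still closed in phase $j$.

In each phase, $\nu$ students arrive at each of $Z=\lceil(2\varepsilon)^{-\delta}\rceil$ grid contexts, and each has $V$ visits. We choose $\nu$ and $\varepsilon$ in Step 5.

Independently for each phase and context, form a seed set $\Omega\subseteq A_j$ by including each course with probability $1-2^{-2^{-b}}$. At that context, a course $c\in G_j$ has mean $\varepsilon$ if $c\in\downarrow\!\Omega$, and mean $-\varepsilon$ otherwise. Each sign has probability at least $1/4$. Sequels of trial courses have mean $\varepsilon$, and all other courses have mean $0$. These means are drawn once and never change.

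Compare any open curriculum $I$ in phase $j$ with $I^*=O_j\cup\downarrow\!\Omega$. From an earlier pair $\{c,c^+\}$ with $c$ a trial course, $I$ contains nothing, $c$ alone, or both. Taking both is at least as good as the other choices, and $I^*$ takes both. Within $G_j$, the set $I^*$ contains exactly the positive courses. The student's regret is therefore at least $\varepsilon\Delta$, where

$$\Delta=|(I\,\triangle\downarrow\!\Omega)\cap G_j|.$$

**Step 4: The information bound.** We use Finner's inequality [20] in the following form. If $f_1,\dots,f_n\ge0$ are functions of independent variables, and each variable affects at most $\rho\ge1$ of the functions, then

$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^\rho)^{1/\rho}.$$

For a fixed $I$, each trial course contributes to $\Delta$ with probability at least $1/4$, and each seed affects at most $\rho$ trial courses. Hence

$$\mathbb E\,e^{-\Delta/\rho}\le\Big(1-\frac{1-e^{-1}}4\Big)^{|G_j|/\rho}\le e^{-|G_j|/(7\rho)}.\tag{11}$$

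Fix a student in phase $j$. Give the policy the entire $\nu\times|G_j|$ table of potential rewards on $G_j$ for this phase and context. The set $G_j$ was closed in earlier phases. The student's curriculum is thus a function of this table and of other randomness that is independent of the table and $\Omega$.

Let $\mathbb P$ be the true joint law. Let $\mathbb Q$ be the law obtained by replacing the table with independent fair signs. A sign with mean $\pm\varepsilon$ has divergence at most $\varepsilon^2$ from a fair sign, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\nu|G_j|\varepsilon^2$.

Under $\mathbb Q$, the curriculum is independent of $\Omega$, so (11) applies. The inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^F$, with $F=-\Delta/\rho$, gives

$$\mathbb E_{\mathbb P}\Delta\ge|G_j|\big(\tfrac17-\rho\nu\varepsilon^2\big).$$

If $\rho\nu\varepsilon^2\le1/14$, summing over students and using (10) yields

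$$\mathcal R(T)\gtrsim Z\nu\varepsilon M/\log(2N).\tag{12}$$

**Step 5: Choosing the parameters.** Put

$$n_0=\frac T{rV},\qquad\eta=(\sigma n_0)^{-a},\qquad\nu_0=\frac1{448\,\sigma\eta^2}.$$

Then $n_0=448\,\nu_0\eta^{-\delta}$, and (2) gives $\eta n_0M=\kappa_\delta^aT^{1-a}$.

If $\nu_0\ge1$, then $\eta<1$. Take $\varepsilon=\eta/2$ and $\nu=\lfloor\nu_0\rfloor$. We have $\rho\nu\varepsilon^2\le1/14$ and $n_0/896\le Z\nu\le n_0$. The instance uses at most $rn_0V=T$ visits, and (12) gives the required bound.

If $\nu_0<1$, we show that (9) already suffices.

- When $\eta\le1$, we have $n_0M\le\min\{T,448N\eta^{-\delta}\}$. By (7), $\eta n_0M\le448\,T(N/T)^{1/\bar\delta}$.
- When $\eta>1$, we have $n_0<1$. Then $\eta n_0M=\sigma^{-a}n_0^{1-a}M\le N\le T(N/T)^{1/\bar\delta}$.

In both cases $\kappa_\delta^aT^{1-a}$ is at most a constant times the right side of (9). Taking the harder of the two constructions proves Theorem 2. □
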